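# Timely Updating for Many Unequal Sources through a Finite Battery and Buffer: The Optimal Age, and When Steady State Misses It

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor is studied that relays Poisson packets from $N$ sources over an erasure channel with feedback, using a battery of $B$ units and a buffer of $K$ packets. The sources form finitely many classes with different data rates, erasure probabilities and weights. Energy arrives as a Poisson process of rate proportional to $N$, and $N$ grows while $B$ and $K$ stay fixed. The limit of the minimum average *age-of-information* (AoI) over all causal policies is shown to be the value of a deterministic periodic control problem. Without a battery, this problem reduces to an explicit convex program and is solved by a fixed priority rule. With a battery, the limit is strictly larger than that of a batteryless sensor with $B+K$ buffer slots. The main result is a dichotomy: policies whose empirical age distribution settles to a *steady state* attain the limit for every population if and only if $B=0$. For each $B,K\ge1$, there are three-class populations in which a periodic schedule beats all such policies. This occurs already with a unit battery, a unit buffer, equal weights and a common erasure probability. For $B\ge2$, requiring a steady state can multiply the AoI penalty of finite storage by an arbitrarily large factor.

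## I. Introduction

A sensor that receives both energy and data at random times must store one while it waits for the other. When many sources share the sensor, it must also decide whose packets deserve that storage. The quality of these decisions can be measured by the *age-of-information* (AoI) [1].

Daniel and Arafa [2] posed this problem for sources with unequal data rates, a unit battery and a unit buffer. They evaluated maximum-age-first scheduling with threshold waiting, and left other policies and larger storage for future work. In this work, the problem is treated over all causal policies and for every battery size $B$ and buffer size $K$. The regime is that of many sources, in finitely many classes, whose total data rate is comparable to the energy rate.

In this regime we prove three results.

1. The minimum AoI converges to the value of a periodic control problem. It is approached by policies that use only a clock and the order of the ages within each class.
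2. For $B=0$, the limit is the value of an explicit convex program. Among all ways of splitting a total storage $B+K$, the batteryless one is strictly the best.
3. For every $B\ge1$, including the model of [2], there are populations for which no policy that settles to a steady state is asymptotically optimal.

The third result has a simple cause. A buffer slot given to one packet can be reclaimed for a better one, but spent energy cannot. A battery therefore makes classes interfere in a way that priorities do not remove, and it can pay to serve them at different phases of a cycle. A fixed-point analysis then gives the wrong optimum, however the indices or thresholds are tuned.

**Related Works.** Optimal finite-battery policies are known for one source that generates data at will [3], [4]. For several sources sharing a harvester, [2], [5], [6] compute the AoI of specified policies. Without energy constraints, maximum-age-first scheduling is optimal for synchronized arrivals and exponential service [7], and constant-factor guarantees are known for independent arrivals [8]. The many-source optimality results in [9], [10] follow the approach of [11]: the coupling constraint is relaxed to a time average, and the resulting steady state is shown to be attainable. Here the sources are coupled through the state of the storage, and steady states can be suboptimal. Static reductions of mean-field control problems are studied in [12], and cyclic policies are shown to beat constant ones in a pricing model in [13].

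We borrow the fluid-limit method [14], the averaging of fast controlled variables [15], and the description of priority rules by set constraints [16], [17].

## II. System Model and Problem Formulation

There are $N$ sources in $m$ classes. Class $k$ has $n_kN$ sources, where the $n_k$ are positive rationals with sum one, and $N$ ranges over values that make these counts integers. Each class-$k$ source has weight $w_k>0$ and generates packets as a Poisson process of rate $\lambda_k>0$. Its transmissions succeed independently with probability $p_k\in(0,1]$. We call $(n_k,\lambda_k,p_k,w_k)_{k\le m}$ a *population*. Energy units arrive as a Poisson process of rate $N$, which fixes the unit of time. All arrival processes are independent.

The battery holds $B\ge0$ units and the buffer holds $K\ge1$ packets. We put $S=B+K$. If $B\ge1$, a unit that finds the battery full is lost. If $B=0$, a unit can be used only at its arrival instant. When a packet finds the buffer full, one of the $K+1$ packets must be dropped before anything is sent.

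As in [2], a transmission is instantaneous, consumes the packet and one energy unit, and is followed by feedback. Packets and energy may be discarded at any time. Policies are causal and may be randomized. The system starts empty, with all ages zero.

Let $a_j(t)$ be the time since the generation of the freshest delivered packet of source $j$, and let $k(j)$ be its class. The problem is to find $J_N^*=\inf_\pi J_N(\pi)$, where
$$J_N(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\sum_j w_{k(j)}\,a_j(t)\,dt. \tag{1}$$

Let $NU_k(s,t)$ count the class-$k$ sources for which no packet generated after $s$ has been delivered by time $t$. Then
$$\frac1N\sum_{j:\,k(j)=k}a_j(t)=\int_0^tU_k(s,t)\,ds, \tag{2}$$
and $a\mapsto U_k(t-a,t)$ is the tail of the empirical age distribution at time $t$.

A sequence of policies $(\pi_N)$ *settles* if there are deterministic functions $Z_k$ with values in $[0,n_k]$ such that, for all $k$ and $H$,
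$$\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_0^H\mathbb E\,|U_k(s,s+a)-Z_k(a)|\,da\,ds=0.$$
This is the behavior that a mean-field fixed-point analysis presumes.

## III. The Many Sources Limit

The storage evolves $N$ times faster than the ages. We describe it by a *marked system* with the same battery and buffer. Energy arrives at rate one, and class-$k$ packets with marks $x\in[0,n_k]$ arrive with Poisson intensity $\lambda_k\,dx\,dt$.

A *rule* of length $\tau$ is a causal, possibly randomized, way of operating this system on $[0,\tau]$ from an empty start. Its *profile* is
$$F_k(x)=\tfrac1\tau\,\mathbb E[\text{number of transmitted class-}k\text{ packets with mark}\le x].$$
Let $\mathcal F=\mathcal F(B,K)$ be the uniform closure of the set of profiles. Each $F_k$ is nondecreasing, $\lambda_k$-Lipschitz and zero at zero, so $\mathcal F$ is compact.

Rules can be concatenated by discarding leftovers. Hence $\mathcal F$ is convex, and each of its elements is a limit of profiles with $\tau\to\infty$. For some $\kappa>0$, rules that ignore the marks realize $F^\circ_k(x)=\kappa\lambda_kx$ at every length $\tau\ge1$.

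A *schedule* is a periodic, piecewise constant map $t\mapsto F^t\in\mathcal F$. Write $\langle\cdot\rangle$ for the average over a period. The cost of a schedule is defined by
$$\partial_tX_k(s,t)=-p_kF_k^t(X_k(s,t)),\quad X_k(s,s)=n_k,\qquad \mathcal A=\sum_kw_k\Big\langle\int_0^\infty X_k(s,s+a)\,da\Big\rangle .$$
For a constant schedule this becomes
$$\mathcal A(F)=\sum_k\frac{w_k}{p_k}\int_0^{n_k}\frac{x}{F_k(x)}\,dx. \tag{3}$$
Let $A^*(B,K)$ be the infimum of the cost over all schedules, and let $A^{\rm ss}(B,K)$ be its minimum over constant ones. The minimum exists by compactness and Fatou's lemma.

Two elementary facts will be used repeatedly.

*Comparison.* Suppose that $Y(0)=n_k$ and that, for some $\eta\ge0$ and all $0\le a<b\le H$,
$$Y(a)-Y(b)\le p_k\int_a^bF_k^{s+\xi}(Y(\xi))\,d\xi+\eta. \tag{4}$$
Then $Y(b)\ge X_k(s,s+b)-\eta$. To see this, let $a$ tend to the last time before $b$ at which $Y\ge X_k$, and use the monotonicity of $F_k^t$. The reversed statement holds in the same way. In particular, larger profiles give smaller $X_k$.

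*Regularization.* Given a schedule, put $\tilde F^t=(1-\varepsilon)F^{(1-\varepsilon)t}+\varepsilon F^\circ$ and $\gamma=\varepsilon\kappa\min_kp_k\lambda_k$. By comparison,
$$\tilde X_k(s,t)\le\min\big\{X_k((1-\varepsilon)s,(1-\varepsilon)t),\ e^{-\gamma(t-s)}\big\}. \tag{5}$$
Let $\mathcal A_H$ be the cost with $a$ restricted to $[0,H]$, and let $W=\sum_kw_k$. Then
$$(1-\varepsilon)\mathcal A(\tilde F)\le\mathcal A_H(F)+We^{-\gamma H}/\gamma. \tag{6}$$

To connect the two systems, divide time into *frames* of length $h=\tau/N$. At the start of a frame, rank the sources of each class from oldest to youngest. Give each new packet from the source of rank $i$ a uniform mark in $((i-1)/N,i/N]$. With time measured in units of $1/N$, the arrivals in the frame are exactly those of the marked system.

If the values of a schedule are profiles of rules, its *frame policy* runs the rule for $F^t$ in consecutive frames. It discards leftovers after each frame and idles for the incomplete frame at the end of each piece.

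**Lemma 1.** *Fix $H$ and $\tau$.*

*(i) For any policy there is a random path $F^t\in\mathcal F$, constant on frames, such that each $Y(a)=U_k(s,s+a)$ satisfies (4) with $\mathbb E\eta\le HS/\tau+O(N^{-1/2})$.*

*(ii) Under the frame policy of a fixed schedule, $\mathbb E|U_k(s,s+a)-X_k(s,s+a)|=O(N^{-1/2})$ for $a\le H$.*

*The errors are uniform in $s$, and in (i) also in the policy.*

**Proof:** Let a frame start at $t\ge s$, and write $U=U_k(s,t)$. The sources counted by $U$ are the oldest in their class, so their new packets are exactly those with marks at most $U$.

For (i), condition on the history up to $t$. Define a rule that starts empty and simulates the policy, including its stored energy, old packets and erasures. The rule copies each transmission of a new packet if it has energy, and otherwise drops that packet.

The amount by which the policy's battery exceeds the rule's is initially at most $B$. It never increases, and it falls by one at each missed transmission. Thus at most $B$ transmissions are missed. Let $F^t$ be the profile of this rule. The policy also sends at most $K$ old packets, so the conditional mean decrease of $U$ over the frame is at most $h(p_kF_k^t(U)+S/\tau)$.

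For (ii), the counted sources make $\tau p_kF_k^t(U)$ deliveries on average. Only repeated packets from the same source fail to lower $U$. Hence the conditional mean decrease lies in
$$\big[\,hp_kF_k^t(U)-U(\lambda_kh)^2/2,\ \ hp_kF_k^t(U)\,\big]. \tag{7}$$

In both cases, the decrease in one frame is at most $(B+E)/N$, where $E$ is the Poisson number of energy arrivals in the frame. There are $O(N)$ frames in $[s,s+H]$. By Doob's inequality, the largest accumulated deviation of the decreases from their conditional means has expectation $O(N^{-1/2})$. So does the largest single decrease, which accounts for incomplete frames. Idle stretches and the replacement of sums by integrals contribute $O(1/N)$.

This proves (i). In case (ii) it gives both (4) and its reverse with $\mathbb E\eta=O(N^{-1/2})$, and comparison applies. ∎

**Theorem 1.** *For every population and all $B\ge0$, $K\ge1$,*
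$$\lim_{N\to\infty}J_N^*=A^*(B,K).$$
*The smallest value of $\liminf_NJ_N(\pi_N)$ over settling sequences is $A^{\rm ss}(B,K)$.*

**Proof:** *Achievability.* Regularize a schedule. By (6), its cost grows by a factor of at most $1/(1-\varepsilon)$. Now approximate the finitely many original values $F^t$ by profiles of rules, so that the $\tilde F^t$ are also profiles of rules. The exponential bound in (5) is preserved, so the cost changes arbitrarily little.

Under the resulting frame policy, (7) gives $\mathbb EU_k(s,s+a)\le Ce^{-\gamma a/2}$, uniformly in $s$ and in large $N$. By (2) and Lemma 1(ii), $\limsup_NJ_N$ is at most the cost of the schedule. Thus $\limsup_NJ_N^*\le A^*$.

Apply the same construction to an optimal constant schedule, and let the approximations improve slowly with $N$. This gives a settling sequence with $\limsup_NJ_N\le A^{\rm ss}$.

*Converse.* Take any policy and the path $F^t$ of Lemma 1(i). Cut time into windows of length $P>H$. The path on one window, repeated periodically, is a schedule, and its regularization costs at least $A^*$. For $a\le H$, the repetition changes $X_k(s,s+a)$ only when $s$ is within $H$ of the end of the window. Therefore (6) gives, for every window $I$,
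$$(1-\varepsilon)A^*\le\sum_k\frac{w_k}P\int_I\int_0^HX_k(s,s+a)\,da\,ds+W\Big(\frac{H^2}P+\frac{e^{-\gamma H}}\gamma\Big).$$
Take expectations and average over the windows. Lemma 1(i), comparison and (2) yield
$$J_N(\pi)\ge(1-\varepsilon)A^*-W\Big(\frac{H^2S}\tau+\frac{H^2}P+\frac{e^{-\gamma H}}\gamma\Big)-O(N^{-1/2}).$$
Let $N,\tau,P,H$ and $1/\varepsilon$ tend to infinity, in that order.

*Converse for settling sequences.* Put
$$Y_k(a)=\frac1T\int_0^T\mathbb EU_k(s,s+a)\,ds,\qquad \bar F=\frac1T\int_0^T\mathbb EF^t\,dt\in\mathcal F.$$
Take expectations in the inequality of Lemma 1(i) and average over $s$. Since profiles are Lipschitz, settling allows us to replace $U_k$ inside the integral by $Z_k$, average the profiles, and then replace $Z_k$ by $Y_k$.

It follows that $Y_k$ satisfies (4) for the constant schedule $\bar F$, with $\eta=HS/\tau+o(1)$ as $T\to\infty$ and then $N\to\infty$. The regularization of $\bar F$ is constant and so costs at least $A^{\rm ss}$. Comparison and (6) give $\liminf_NJ_N(\pi_N)\ge A^{\rm ss}$ as before. ∎

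## IV. The Batteryless Case

We now solve the case $B=0$ and show that it bounds all others. For $\mathbf x\in\prod_k[0,n_k]$, write $r(\mathbf x)=\sum_k\lambda_kx_k$ and $F(\mathbf x)=\sum_kF_k(x_k)$, and let $\mathbf n=(n_k)$. The throughput of an M/M/1/$S$ queue with arrival rate $r$ and unit service rate is
$$f(r)=1-\frac1{1+r+\dots+r^S}.$$
It is increasing and satisfies $r-f(r)\le r^{S+1}$. It is strictly concave because, for positive $r\ne1$,
$$-f''(r)=\frac{(S+1)r^{S-1}(1-r)}{(1-r^{S+1})^3}\sum_{i=1}^S(1-r^i)(1-r^{S+1-i})>0.$$

**Lemma 2.** *Let $F\in\mathcal F$ and $z=F(\mathbf n)$. For every $\mathbf x$, with $r=r(\mathbf x)$ and $\theta=r/(1+r)$:*

*(a) $F(\mathbf x)\le f(r)$.*

*(b) If $B\ge1$, then $r-F(\mathbf x)\ge z\theta^S$.*

*(c) If $B\ge2$, then $r-F(\mathbf x)\ge\max\{\zeta\theta^{S-1},\,z\theta^{K+1}-\zeta\}$, for some $\zeta\ge0$ that does not depend on $\mathbf x$.*

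**Proof:** It suffices to treat a rule of length $\tau$, with errors that vanish as $\tau\to\infty$. Call a class-$k$ packet *tagged* if its mark is at most $x_k$. Then $r-F(\mathbf x)$ is the rate of tagged packets that are not sent.

Of the packets generated in an interval containing $e$ energy arrivals, at most $S+e$ are ever sent. Consider a queue of capacity $S$ that is fed by the tagged packets and served at the energy arrivals. Between the start of a busy period and its last loss, this queue accepts exactly $S+e$ packets. Outside such intervals it loses nothing. So it accepts at least as many tagged packets as the rule sends, which proves (a).

For $i\le B$, an *$i$-period* starts at the first instant in a gap between energy arrivals at which the battery holds at most $B-i$ units. It ends with that gap. Its start is a stopping time, so it contains at least $j$ tagged arrivals with probability $\theta^j$. Let $z_i$ be the expected number of $i$-periods per unit time. Every stored energy unit ends a 1-period, so $z_1\ge z$.

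At most $S-i$ packets generated in an $i$-period are ever sent. Hence
$$r-F(\mathbf x)\ge z_i\theta^{S-i+1}-O(1/\tau).$$
If $B\ge2$ and a 1-period contains no 2-period, nothing is sent during it, so at most $K$ of its packets survive. Hence
$$r-F(\mathbf x)\ge z_1\theta^{K+1}-z_2-O(1/\tau).$$
Taking $\zeta$ to be a limit point of $z_2$ proves (b) and (c). ∎

Define the convex program
$$\Psi_S=\inf\Big\{\sum_k\frac{w_k}{p_k}\int_0^{n_k}\frac{x\,dx}{G_k(x)}\ :\ G_k\ge0,\ \ G(\mathbf x)\le f(r(\mathbf x))\ \text{ for all }\mathbf x\Big\}. \tag{8}$$

**Theorem 2.** *For every population, $A^*(B,K)\ge\Psi_{B+K}$, with equality if and only if $B=0$.*

*For $B=0$, a constant schedule $F^*$ is optimal. It is the long-run profile of the rule that keeps the $K$ packets of highest index and sends the highest at each energy arrival. The index of a class-$k$ packet with mark $x$ is*
$$v_k(x)=\frac{w_k}{p_k}\int_x^{n_k}\frac{\xi\,d\xi}{F_k^*(\xi)^2}.$$

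**Proof:** *Solving (8).* Let $F^*$ minimize (3) over $\mathcal F(0,S)$. Its cost is finite, so $0<F_k^*(x)\le\lambda_kx$ for $x>0$. Thus $v_k$ decreases continuously and strictly from $\infty$ to $0$. Let $x_k(v)$ be its inverse, and put $\rho(v)=r(\mathbf x(v))$. Define
$$L(G)=\sum_k\frac{w_k}{p_k}\int_0^{n_k}\frac{xG_k(x)}{F_k^*(x)^2}\,dx=\int_0^\infty G(\mathbf x(v))\,dv.$$
For $F\in\mathcal F(0,S)$, we have $\mathcal A((1-\varepsilon)F^*+\varepsilon F)\ge\mathcal A(F^*)$. Dividing the difference by $\varepsilon$ and using Fatou's lemma gives $L(F)\le L(F^*)=\mathcal A(F^*)$.

Under the index rule with $S$ slots, the packets of index at least $v$ form an M/M/1/$S$ queue. So every limit point $F$ of its profiles satisfies
$$F(\mathbf x(v))=f(\rho(v))\quad\text{for all }v. \tag{9}$$
By $L(F)\le L(F^*)$, Lemma 2(a) and continuity, $F^*$ also satisfies (9).

Only one profile does so. Indeed, for $v>0$, (9) makes $\mathbf x(v)$ an interior maximizer of $F(\mathbf x)-f(r(\mathbf x))$. This forces $F_k'(x)=\lambda_kf'(\rho(v_k(x)))$ almost everywhere. Hence $F^*$ is the long-run profile of the index rule.

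For any $G$ feasible in (8), the inequality $1/G_k\ge2/F_k^*-G_k/(F_k^*)^2$ gives
$$\mathcal A(G)\ge\mathcal A(F^*)+\int_0^\infty g(v)\,dv,\qquad g(v)=f(\rho(v))-G(\mathbf x(v))\ge0. \tag{10}$$
Therefore $\Psi_S=\mathcal A(F^*)$.

*The lower bound.* Take a schedule in $\mathcal F(B,K)$, which we may assume is regularized. Then $\bar X_k(a)=\langle X_k(t-a,t)\rangle$ decreases strictly from $n_k$ to zero, with
$$\bar X_k'(a)=-p_k\langle F_k^t(X_k(t-a,t))\rangle.$$
Given $x_k>0$, choose $a_k$ with $\bar X_k(a_k)=x_k$ and put $x_k^t=X_k(t-a_k,t)$. For $x_k=0$, put $x_k^t=0$. Define $G_k(x_k)=\langle F_k^t(x_k^t)\rangle$.

A change of variables shows that the schedule costs exactly $\mathcal A(G)$. Since $\langle\mathbf x^t\rangle=\mathbf x$, Lemma 2(a) and concavity give
$$G(\mathbf x)\le\langle f(r(\mathbf x^t))\rangle\le f(r(\mathbf x)).$$
Thus $A^*\ge\Psi_S$. For $B=0$, equality is attained by $F^*$.

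*Strictness for $B\ge1$.* Put $R=r(\mathbf n)$. Choose $r_0\in(0,R)$ such that $f(R/2)(r/(1+r))^S>r^{S+1}$ on $(0,r_0]$. Let $f_y$ be the tangent line of $f$ at $y$. Consider
$$D=\big[f_y(r(\mathbf x))-F(\mathbf x)\big]+\big[f_{y'}(r(\mathbf x'))-F(\mathbf x')\big]$$
for $y\in[r_0/2,r_0]$, $y'\in[R/2,R]$, $F\in\mathcal F$ and arbitrary $\mathbf x,\mathbf x'$.

Both brackets are nonnegative. If both vanished, strict concavity would give $r(\mathbf x)=y$, $F(\mathbf x)=f(y)$ and $z\ge f(R/2)$. This contradicts Lemma 2(b), since $y-f(y)\le y^{S+1}$. By compactness, $D\ge d$ for some $d>0$.

Averaging over the schedule gives $g(v)+g(v')\ge d$ whenever $\rho(v)\in[r_0/2,r_0]$ and $\rho(v')\in[R/2,R]$. So $g\ge d/2$ throughout one of two intervals of positive length. Neither $d$ nor these intervals depend on the schedule, and (10) gives $A^*>\Psi_S$. ∎

We also need the value with unlimited storage. For $F\in\mathcal F$ of finite cost, put $u_k=F_k(n_k)$ and $\ell_k(r)=r-F_k(r/\lambda_k)\ge0$. Write $r=\lambda_kx$. Using $x/F_k\ge(1+\ell_k(r)/r)/\lambda_k$ for $r\le u_k$, and $F_k\le u_k$ otherwise, we get
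$$\int_0^{n_k}\frac{x\,dx}{F_k(x)}\ge\frac{n_k^2}{2u_k}+\frac{u_k}{2\lambda_k^2}+\frac1{\lambda_k^2}\int_0^{u_k}\frac{\ell_k(r)}r\,dr. \tag{11}$$
Define
$$\Psi_\infty=\min\Big\{\sum_k\frac{w_k}{p_k}\Big(\frac{n_k^2}{2u_k}+\frac{u_k}{2\lambda_k^2}\Big):\ \sum_ku_k\le1,\ 0<u_k\le\lambda_kn_k\Big\}.$$
Then
$$\Psi_\infty\le\Psi_S\le A^*\le A^{\rm ss}\le(1+1/S)\Psi_\infty. \tag{12}$$
The first inequality is (11) applied to $F^*$. For the last, take the minimizing $u_k$, admit the marks with $\lambda_kx\le u_k$, and send admitted packets in order as soon as possible. This is an M/M/1/$S$ queue of load at most one, which accepts a fraction of at least $S/(S+1)$.

Thus $\Psi_\infty$ is the limit of $A^*$ as the storage grows, and $A^*-\Psi_\infty$ is the penalty of finite storage.

## V. The Battery Case

Throughout this section, $B\ge1$ and all $p_k$ equal some $p$. All costs are then proportional to $1/p$, so we take $p=1$. The first lemma shows that a class with a high data rate can be served unevenly within a cycle at no first-order cost.

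**Lemma 3.** *Let $c(t)\in[c_0,1]$ and $\beta(t)\ge\beta_0$ be $P$-periodic and constant on each half period, with $c_0,\beta_0>0$ and $\int_0^Pc=n_k$. If $F_k^t(x)\ge\min\{\beta(t)\lambda_kx,\,c(t)\}$, then as $\lambda_k\to\infty$,*
$$\Big\langle\int_0^\infty X_k(s,s+a)\,da\Big\rangle\le\frac{n_kP}2+\frac1{\lambda_k^2}\Big\langle\frac c{2\beta^2}\Big\rangle+O(\lambda_k^{-3}).$$
*The error is uniform when $c_0$, $\beta_0$ and $P$ are bounded away from zero.*

**Proof:** By comparison, assume that $F_k^t$ equals its lower bound. Drop the index $k$ and fix $s$. Put $X^0(t)=\int_t^{s+P}c$ on $[s,s+P]$. Its integral, averaged over $s$, is $nP/2$.

Let $b=1/(c_0\beta_0\lambda)$. Until time $s+P-b$ we have $X^0\ge1/(\beta_0\lambda)$, so $X=X^0$. From then on $X\le b$, and $X$ decays exponentially at a rate of at least $c_0^2\beta_0\lambda$. Hence the excess $\int X-\int X^0$ is always $O(\lambda^{-2})$.

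Suppose $s$ is at distance $d>b$ from the switching times. If $c$ and $\beta$ were frozen after time $s+P-b$, then $X$ would follow $X^0$ down to $c/(\beta\lambda)$ and then decay at rate $\beta\lambda$. The excess would be exactly $c(s)/(2\beta(s)^2\lambda^2)$.

The true solution agrees with the frozen one until time $s+P+d$, and its remaining integral is $O(\lambda^{-2}e^{-c_0^2\beta_0\lambda d})$. The starting times with $d\le b$ form a fraction $O(1/\lambda)$ of the period. Averaging over $s$ finishes the proof. ∎

The next lemma supplies the rules for the two half periods. Class 3 absorbs the energy that the other classes do not need.

**Lemma 4.** *Let $c_1,c_2,c_3\ge0$, with $0<c=c_1+c_2\le1/4$ and $z=c+c_3<1$. Suppose $\lambda_kn_k\ge2c_k$ for $k=1,2$ and $\lambda_3n_3\ge c_3/(1-z)$. Then $\mathcal F$ contains the profile*
$$F_k(x)=\min\{\beta\lambda_kx,c_k\}\quad(k=1,2),\qquad F_3(x)=\min\{(1-z)\lambda_3x,c_3\},$$
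*for some $\beta\in[1/2,1]$ with $1-\beta\le z(2c)^{S-1}$.*

**Proof:** For $y>0$, put $Q_0=1-z$ and $Q_j=zy^{j-1}/(1+\dots+y^{S-1})$ for $1\le j\le S$. Let $\beta=1-Q_S$. Since $S\ge2$, we have $\beta\ge1/2$ whenever $y\le1/2$. By continuity, some $y\le2c$ satisfies $y\beta=c$.

For $k=1,2$, admit the packets with $\lambda_kx\le c_k/\beta$, whose total rate is $y$. Send them in order as soon as energy is available, and drop those that find the buffer full. Send a class-3 packet if $\lambda_3x\le y_3=c_3/(1-z)$ and it finds the battery full. Otherwise drop it.

The number of missing energy units plus queued packets is a birth–death chain on $\{0,\dots,S\}$. Its death rate is one. Its birth rate is $y+y_3$ at zero and $y$ elsewhere. The law $Q$ is stationary, since $Q_{j+1}=yQ_j$ for $j\ge1$, and
$$z=y_3Q_0+y(1-Q_S)=(y+y_3)Q_0+z-Q_1$$
gives the remaining balance equation. Poisson arrivals see this law, which yields the stated profile. ∎

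We can now prove the main result.

**Theorem 3.** *Let $B,K\ge1$, and fix any common success probability. There is a three-class population with*
$$A^*(B,K)<A^{\rm ss}(B,K),$$
*so that no settling sequence of policies is asymptotically optimal. If $K=1$ or $B\ge2$, all weights can be taken equal to one. If $B\ge2$, the ratio*
$$\frac{A^{\rm ss}-\Psi_\infty}{A^*-\Psi_\infty}$$
*is unbounded over such equal-weight populations.*

**Proof:** We fix a small rational $\delta\le1/8$ and let a parameter $\sigma$ tend to zero. The positive constants $C$ and $C'$ depend only on $S$, while the $o(\sigma^2)$ terms may depend on $\delta$. We use $\beta^{-2}\le1+6(1-\beta)$ on $[1/2,1]$.

**Case $B\ge2$.** Take unit weights and
$$n_1=\delta^{K+2},\qquad n_2=\delta,\qquad n_3=1-n_1-n_2,\qquad\lambda_k=n_k^{S/2}/\sigma\quad(k=1,2).$$
The rate $\lambda_3\ge\sigma^{-2}$ is chosen below. Put $A_0=\frac12+\sum_{k\le2}n_k/(2\lambda_k^2)$.

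*A periodic schedule.* Let $P=1+\sigma^3$ and $\eta=n_1^S$. Apply Lemma 4 with $z=1/P$ and
$$(c_1,c_2)=\begin{cases}(2n_1-\eta,\ \eta)/P&\text{in the first half period,}\\(\eta,\ 2n_2-\eta)/P&\text{in the second.}\end{cases}$$
Then $\int_0^Pc_k=n_k$ for all three classes.

Fix $k\le2$. In the half period that favors class $k$, we have $c_k\le2n_k$ and $1-\beta\le(4n_k)^{S-1}$. In the other half, $c_k\le n_k^S$. Hence $\langle c_k/\beta^2\rangle\le n_k+Cn_k^S$.

By Lemma 3, we can choose $\lambda_3$ so large that Lemma 4 applies and class 3 costs at most $n_3P/2+\sigma^3$. Applying Lemma 3 to classes 1 and 2 then gives
$$A^*\le A_0+C\sigma^2+o(\sigma^2). \tag{13}$$

*Constant schedules.* Subject to $\sum u_k\le1$, the sum $\sum n_k^2/(2u_k)$ has minimum $1/2$, attained only at $u_k=n_k$. It follows that
$$\Psi_\infty=A_0+o(\sigma^2). \tag{14}$$

Now apply (11) to an optimal constant schedule. We may assume $u_k\to n_k$. Indeed, along a subsequence that stays away from this limit, $A^{\rm ss}$ exceeds $1/2$ by a constant, and (15) below is immediate.

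Thus $z\ge1/2$ and $u_k\ge3n_k/4$ for small $\sigma$. Let $I_k=[n_k/2,3n_k/4]$, on which $\theta\ge n_k/4$, and let $\zeta_0=\frac14(\delta/4)^{K+1}$. Apply Lemma 2(c) to one class at a time.

- If $\zeta\le\zeta_0$, then $\ell_2\ge\zeta_0$ on $I_2$. The last term of (11) for class 2 is at least $\sigma^2\delta^{-S}\zeta_0\ln(3/2)$.
- If $\zeta>\zeta_0$, then $\ell_1\ge\zeta_0(n_1/4)^{S-1}$ on $I_1$. The last term for class 1 is at least $\sigma^24^{1-S}n_1^{-1}\zeta_0\ln(3/2)$.

Since $S\ge K+2$ and $n_1=\delta^{K+2}$, both quantities are at least $C'\sigma^2/\delta$. Therefore
$$A^{\rm ss}\ge A_0+C'\sigma^2/\delta-o(\sigma^2). \tag{15}$$
By Theorem 2 and (12), $A^*>\Psi_\infty$. By (13)–(15), the lower limit of the stated ratio is at least $C'/(C\delta)$. This is arbitrarily large for small $\delta$.

**Case $B=1$.** Here class 2 has a very low data rate. Its packets benefit from a full battery, which in effect puts a price on using energy. Let $P=1/(\delta+5/4)$, and take
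$$(n_1,n_2,n_3)=(\delta P,\ P,\ P/4),\qquad\lambda_1=1/\sigma,\qquad\lambda_2=\varepsilon,$$
$$w_1=w_3=1,\qquad w_2=\tfrac S2(\varepsilon P)^{2-S}.$$
If $K=1$, then $S=2$ and $w_2=1$. Given $\sigma$, we will choose $\lambda_3$ large and then $\varepsilon\le\sigma^3$ small. Put
$$A_0=w_2P/\varepsilon+(n_1+n_3)P+\sigma^2\delta/2.$$

*Constant schedules.* Lemma 2(b), with $r=\varepsilon x$, gives $x/F_2(x)\ge(1+z\theta^S/r)/\varepsilon$. So the weighted cost of class 2 is at least
$$w_2\Big(\frac P\varepsilon+\frac{z\,\varepsilon^{S-2}P^S}{S(1+\varepsilon P)^S}\Big)=\frac{w_2P}\varepsilon+\frac{zP^2}2-O(\varepsilon).$$
Use $z\ge u_1+u_3$, then (11) for classes 1 and 3, and Lemma 2(b) for class 1. The total cost is at least
$$\frac{w_2P}\varepsilon+\sum_{k=1,3}\Big(\frac{u_kP^2}2+\frac{n_k^2}{2u_k}\Big)+\sigma^2\Big(\frac{u_1}2+u_3\int_0^{u_1}\frac{r^{S-1}\,dr}{(1+r)^S}\Big)-O(\varepsilon).$$
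The middle sum has minimum $(n_1+n_3)P$, attained only at $u_1=\delta$ and $u_3=1/4$. As before, we may assume convergence to this point. Hence
$$A^{\rm ss}\ge A_0+C'\sigma^2\delta^S-o(\sigma^2). \tag{16}$$

*A periodic schedule.* First ignore class 2. Let $\eta=\delta^{S+1}$, and apply Lemma 4 with $c_2=0$ and
$$(c_1,c_3)=\begin{cases}(2\delta-\eta,\ \eta)&\text{in the first half of a period of length }P,\\(\eta,\ \tfrac12-\eta)&\text{in the second.}\end{cases}$$
Then $\int_0^Pc_k=n_k$ for $k=1,3$, and $\langle z\rangle=(n_1+n_3)/P$.

In the first half, $z=2\delta$, so $1-\beta\le2\delta(4\delta)^{S-1}$. In the second half, $c_1=\eta$. By Lemma 3, for $\lambda_3$ large enough, classes 1 and 3 together cost at most
$$(n_1+n_3)P/2+\sigma^2\big(\delta/2+C\delta^{S+1}\big)+o(\sigma^2). \tag{17}$$

Now admit all class-2 packets to both rules, and send them as soon as possible. Give them priority over the other classes for both buffer space and transmission, with smaller marks first.

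The battery level and the class counts in the buffer form a finite Markov chain. Its rates are continuous in $\varepsilon$, and its stationary law is unique at $\varepsilon=0$. So the probability $z_\varepsilon^t$ of an empty battery tends to the value of $z$ in the corresponding half period.

The fate of an admitted packet of class 1 or 3 does not depend on its mark. The profiles of these classes are therefore at least $\alpha$ times their earlier values, where $\alpha\to1$ as $\varepsilon\to0$. Stretch the period by the factor $1/\alpha$. By comparison, their cost is at most $1/\alpha$ times (17).

It remains to bound the cost of class 2. Let $j$ count its buffered packets with marks at most $x$, and put $r=\varepsilon x$. The count rises at rate $r$ when the battery is empty and $j<K$. It falls at rate one when $j\ge1$. The balance equations give $\Pr(j=K)\le z_\varepsilon^tr^K$. Such a packet is lost only when one of them arrives and finds $j=K$. Hence
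$$F_2^t(x)\ge\varepsilon x-z_\varepsilon^t(\varepsilon x)^S.$$

In particular, $X_2(s,s+a)\le Pe^{-\varepsilon'a}$, where $\varepsilon'=\varepsilon(1-(\varepsilon P)^{S-1})$. Integrating the differential equation for $X_2$ gives
$$\varepsilon\int_0^\infty X_2\,da\le P+(\varepsilon P)^S\int_0^\infty z_\varepsilon^{s+a}e^{-S\varepsilon'a}\,da.$$
After averaging over $s$, the weighted cost of class 2 is at most
$$\frac{w_2P}\varepsilon+\frac\varepsilon{\varepsilon'}\,\langle z_\varepsilon\rangle\frac{P^2}2.$$
The second term tends to $(n_1+n_3)P/2$ as $\varepsilon\to0$. Choosing $\varepsilon$ small enough for each $\sigma$, we obtain
$$A^*\le A_0+C\sigma^2\delta^{S+1}+o(\sigma^2).$$
Together with (16), this gives $A^*<A^{\rm ss}$ when $\delta<C'/C$ and $\sigma$ is small. The statement about settling sequences follows from Theorem 1. ∎

## VI. Numerical Evaluations

For one class with $w=p=1$, program (8) is solved by $G(x)=f(\lambda x)$, and so
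$$\Psi_S=\frac12+\frac1{\lambda^2}\int_0^\lambda\frac{dr}{1+r+\dots+r^{S-1}}.$$
With $\lambda=2$, that is, two packets per energy unit, the optimal batteryless values are as follows.

| Buffer size | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Limiting AoI | 1.000 | 0.775 | 0.706 | 0.625 |

For the sensor of [2], Theorem 2 and (12) give $0.774<A^*(1,1)\le0.9375$. The maximum-age-first policy of [2] waits for a packet from each source in turn. Its rounds last at least $N/2$ on average, so its AoI is at least $N/4$.

The unbounded ratio in Theorem 3 concerns the penalty of finite storage, not the total AoI. The absolute gaps in our examples are small, and by (12), $A^{\rm ss}/A^*$ never exceeds $1+1/(B+K)$.

## VII. Conclusions

The many-source limit of the minimum AoI has been characterized for finitely many classes of sources sharing any finite battery and buffer. A batteryless sensor is optimally run by a fixed priority index, and it strictly outperforms every other split of the same total storage. Steady-state operation is optimal for all populations exactly when there is no battery.

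For $B\ge1$, the characterization is variational, and the optimal cycles are not identified. It also remains open how large $A^{\rm ss}/A^*$ can be, and whether unequal weights are needed in Theorem 3 when $B=1$ and $K\ge2$.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] C. Daniel Jr. and A. Arafa, "Timely updating with intermittent energy and data for multiple sources over erasure channels," arXiv:2109.07459.

[3] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271.

[4] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679.

[5] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources," arXiv:2109.06855.

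[6] M. A. Abd-Elmagid and H. S. Dhillon, "Age of information in multi-source updating systems powered by energy harvesting," arXiv:2109.07605.

[7] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394.

[8] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," *IEEE Trans. Mobile Comput.*, 2021.

[9] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," *IEEE Trans. Wireless Commun.*, 2021.

[10] M. Hatami, M. Leinonen, Z. Chen, N. Pappas, and M. Codreanu, "On-demand AoI minimization in resource-constrained cache-enabled IoT networks with energy harvesting sensors," arXiv:2201.12277.

[11] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, 1990.

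[12] N. Bäuerle, "Mean field Markov decision processes," arXiv:2106.08755.

[13] Q. Jacquet, W. van Ackooij, C. Alasseur, and S. Gaubert, "Ergodic control of a heterogeneous population and application to electricity pricing," arXiv:2204.01410.

[14] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, 1970.

[15] V. Gaitsgory, "Suboptimization of singularly perturbed control systems," *SIAM J. Control Optim.*, 1992.

[16] J. G. Shanthikumar and D. D. Yao, "Multiclass queueing systems: Polymatroidal structure and optimal scheduling control," *Oper. Res.*, 1992.

[17] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, 1991.
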